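\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KIP}{\texttt{KIP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Global Convergence of Kernel Inducing Points\\ for Every Ridge Parameter and Support Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Inducing Points (\KIP) distills a dataset by gradient descent on a small support set. Its convergence theorem, due to Nguyen, Chen and Lee, treats gradient flow for the linear kernel, with a generic initialization and a sufficiently small ridge parameter. We prove that when labels are learned, \KIP{} converges from every initialization, for every ridge parameter, support size and target dataset. From almost every initialization the limit is an optimal dataset of its size, and we give its exact error and a rate of convergence. The result covers gradient descent with a small constant step, as well as nonlinear kernels whose feature map has a uniformly surjective, bounded derivative. We also show where it stops. With frozen labels the original theorem is false, and for the RBF kernel there are spurious attractors at arbitrarily large support sizes.
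\end{abstract}

\section{Introduction}

Dataset distillation replaces a training set by a few synthetic examples that train nearly the same model \citep{wang}. In practice these examples are found by descending a nonconvex loss. The \KIP{} algorithm of \citet{kip} does this for kernel ridge-regression (KRR), where the trained model is an explicit function of the synthetic data.

Theorem 1 of \citet{kip} asserts that, for the linear kernel, generic initial conditions and a sufficiently small ridge parameter $\lambda$, \KIP{} converges. It further asserts that the limit yields a least squares classifier if there are at least as many support points as classes. The argument is given for gradient flow and provides no rate. Later theory for KRR established that small exact datasets exist and can be constructed from the trained model \citep{izzo,maalouf,chen}. Those results do not say whether descent finds them. We therefore ask:

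\textbf{Question:} \emph{When does \KIP{} converge, and is its limit the best dataset of its size?}

The main obstacle is that the sublevel sets of the \KIP{} loss are unbounded, so the support set could drift to infinity while the loss decreases. We show that this cannot happen when labels are learned, and that it does happen when they are frozen.

\subsection{Summary of contributions}
\begin{itemize}
\item For learned labels, Theorem~\ref{main} strengthens the convergence theorem in four ways.
\begin{enumerate}
\item \textbf{Hypotheses:} Convergence holds for every $\lambda>0$ and every initialization.
\item \textbf{Optimality:} At every support size, including fewer points than classes, almost every trajectory reaches a global minimizer. We compute its error exactly.
\item \textbf{Steps and rates:} The result holds for discrete gradient descent. The excess loss decays exponentially for generic target labels, and as $O(t^{-2})$ for all others.
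\item \textbf{Kernels:} The feature map may be nonlinear.
\end{enumerate}
\item For frozen labels, Theorem~\ref{frozen} gives counterexamples to the original theorem, and a replacement that holds for small initializations.
\item Theorem~\ref{rbf} shows that global optimality does not extend to the RBF kernel.
\end{itemize}

\section{Setup}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $M^+$ for the pseudoinverse. The target dataset is $D=(X_t,y_t)\in\R^{n_t\times d}\times\R^{n_t\times C}$. The support set is $\theta=(X_s,y_s)\in\R^{n\times d}\times\R^{n\times C}$. Repeated datapoints are allowed. For a kernel $K$ and $\lambda>0$, the \KIP{} loss is
\begin{equation}
L(\theta)=\tfrac12\big\|y_t-K_{X_tX_s}(K_{X_sX_s}+\lambda I)^{-1}y_s\big\|^2. \label{loss}
\end{equation}
We study gradient flow $\dot\theta=-\nabla L(\theta)$ and gradient descent $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$. For the latter, time means $t=k\eta$. Both $X_s$ and $y_s$ are updated unless we say that the labels are frozen.

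\begin{definition}[after \citealp{kip}]
Let $\tilde F$ be the $\lambda$-KRR predictor trained on $\tilde D$, and let $F$ be the ridgeless predictor trained on $D$. Then $\tilde D$ is a \emph{strong $\eps$-approximation} of $D$ for a distribution $\mathcal P$ if $\mathbb E_{x\sim\mathcal P}\,\frac12\|\tilde F(x)-F(x)\|^2\le\eps$.
\end{definition}

\begin{definition}
A kernel is \emph{regular} if $K(x,x')=\varphi(x)\cdot\varphi(x')$ for a $C^2$ map $\varphi:\R^d\to\R^p$ such that, for some $0<a\le b$,
\[
a^2I_p\preceq D\varphi(x)D\varphi(x)^T\preceq b^2I_p\qquad\text{for all }x.
\]
\end{definition}

Such a $\varphi$ is surjective. Indeed, the solution of $\dot x=D\varphi(x)^+(z-\varphi(0))$ with $x(0)=0$ has bounded speed and satisfies $\varphi(x(1))=z$.

\textbf{Example 1: Linear kernels.} The linear kernel is regular, with $\varphi(x)=x$. So is $x^TMx'$ for any nonzero $M\succeq0$.

\textbf{Example 2: Network features.} The condition on $\varphi$ is preserved by composition. It holds for fully connected networks with nonincreasing widths, full-rank weights and a $C^2$ activation whose derivative lies in a compact subset of $(0,\infty)$, such as a smoothed leaky ReLU. It also holds for $C^2$ residual blocks $x+h(x)$ with $\sup_x\|Dh(x)\|_2<1$.

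For a regular kernel, apply $\varphi$ row by row and put $\Psi=\varphi(X_t)$, $X=\varphi(X_s)$ and $Y=y_s$. The predictor trained on the support set has coefficients $w$, where
\begin{equation}
A=(XX^T+\lambda I)^{-1}Y,\qquad w=X^TA,\qquad L(\theta)=f(X,Y):=\tfrac12\|y_t-\Psi w\|^2. \label{features}
\end{equation}
The ridgeless predictor trained on $D$ has coefficients $w_0=\Psi^+y_t$ and loss $L_{\rm ls}=\frac12\|y_t-\Psi w_0\|^2$. Let $q=\rank\Psi$, and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $\Psi w_0$. Thus $r=\rank w_0\le\min(q,C)$.

\section{Convergence of Kernel Inducing Points}

\begin{theorem}\label{main}
Let $K$ be regular, and let $D$, $n\ge1$, $\lambda>0$ and $\rho>0$ be arbitrary. There is $\eta_0>0$ such that the following holds for initializations with $\|\theta_0\|\le\rho$, both for gradient flow and for gradient descent with any fixed step $\eta\in(0,\eta_0]$.
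\begin{enumerate}
\item Every trajectory converges to a critical point $\tilde D$ of $L$. Its length is at most $\kappa(1+\|\theta_0\|)$, where $\kappa$ depends only on $K,D,n,\lambda$ and an upper bound for $L(\theta_0)$.
\item For Lebesgue almost every $\theta_0$, the limit is a global minimizer, with loss
\[
L^*=L_{\rm ls}+\tfrac12\sum_{i>n}\sigma_i^2 .
\]
It is then a strong $\eps$-approximation of $D$ for the empirical distribution of $X_t$, with
\[
\eps=\frac1{2n_t}\sum_{i>n}\sigma_i^2,
\]
and no dataset of size $n$ achieves a smaller $\eps$. In particular, its coefficients $\tilde w$ solve the least squares problem for $D$ if and only if $n\ge r$.
\item Along every trajectory that converges to a global minimizer, $L-L^*=O(t^{-2})$. If $n\le r$ or $r=\min(q,C)$, then $L-L^*=O(e^{-ct})$ for some $c>0$. These constants may depend on the trajectory.
\end{enumerate}
\end{theorem}

The radius $\rho$ serves only to fix the step size, so it places no restriction on gradient flow. The condition $r=\min(q,C)$ holds for almost every $y_t$.

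If $n\ge r$ and the least squares solution is unique, Part 2 gives $\tilde w=w_0$, so $\eps=0$ for every test distribution. Without uniqueness, \citet{kip} bound $\eps$ by $\frac12\|\tilde w-w_0\|_2^2$ and leave this quantity undetermined. It vanishes if the support points start in the span of the data.

\begin{corollary}\label{span}
Take the linear kernel and $n\ge r$, and let $\mathcal S$ be the row space of $X_t$. In the setting of Theorem~\ref{main}, almost every initialization in $\mathcal S^n\times\R^{n\times C}$ leads to $\tilde w=w_0$. The limit is therefore a strong $0$-approximation of $D$ for every distribution.
\end{corollary}

\textbf{Idea of the proof:} In the coordinates $(X,A)$ the loss is a matrix factorization objective, whose critical points are well understood. The trajectories are different, however, because the cubic change of variables $Y=(XX^T+\lambda I)A$ distorts the metric without bound. The balancedness law that confines factorization trajectories is therefore unavailable. Our main step is to show that, on each sublevel set, $\nabla f(Z)$ becomes orthogonal to $Z=(X,Y)$ as $\|Z\|\to\infty$. This includes rank-deficient targets, where $w$ itself is unbounded. We deduce a gradient inequality valid on the entire sublevel set, which bounds the length of every descent curve. The details are in Appendices~\ref{app:length} and~\ref{app:opt}.

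\textbf{Label learning rate:} Replacing $\varphi(x)$ by $\varphi(cx)$, and the inputs by $x/c$, preserves regularity and multiplies the learning rate of the inputs by $c^2$. So Theorem~\ref{main} holds for any positive ratio between the input and label learning rates.

\section{Limits of the Convergence Theorem}

\subsection{Frozen Labels}

The theorem of \citet{kip} is claimed for both learned and frozen labels, and its proof is written for frozen ones. In that case the position of the initial singular values relative to $\sqrt\lambda$ matters.

\begin{theorem}\label{frozen}
Take the linear kernel, fix $y_s=Y$, and run gradient flow in $X=X_s$ from $X_0$.
\begin{enumerate}
\item If $\|X_0\|_2<\sqrt\lambda$, the flow converges. For almost every such $X_0$ the limit minimizes $L(\cdot,Y)$ globally. A global minimizer yields a least squares classifier if and only if
\begin{equation}
4\lambda\,w_0^Tw_0\preceq Y^TY. \label{threshold}
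\end{equation}
\item Let $\rank X_t=d$ and $n=C\le d$. Let $Y$ be invertible and $X_0X_0^T\succ\lambda I$. Suppose that either
\begin{center}
(a) $r<C$, \qquad or \qquad (b) $d=C$ and $\det X_0\,\det Y\,\det w_0<0$.
\end{center}
Then the flow does not converge to a dataset with $\tilde w=w_0$. If (\ref{threshold}) also holds, then $\|X(t)\|\to\infty$ for almost every such $X_0$.
\end{enumerate}
\end{theorem}

For any full-rank $X_0$ and $Y$, both conditions on $\lambda$ in Part 2 hold once $\lambda$ is small. Part 2 therefore contradicts the frozen-label case of the original theorem. Case (a) occurs for mean-centered one-hot target labels, and it covers an open dense set of initial pairs $(X_0,Y)$. Case (b) persists under perturbations of the target data. The step of the original proof that fails is the claim that escaping trajectories form a set of codimension one.

\subsection{The RBF Kernel}

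\begin{theorem}\label{rbf}
Let $K(x,x')=\exp(-\gamma\|x-x'\|^2)$ with $\gamma>0$, and let $C=1$. There is a target dataset of three points with the following property. For every $n\ge3$ and $\lambda>0$ we have $\min L=0$, but gradient flow with learned labels satisfies $L\ge2+e^{2\gamma}$ at all times from a nonempty open set of initializations.
\end{theorem}

Part 2 of Theorem~\ref{main} thus needs some hypothesis on the kernel, however large the support set is. Theorems~\ref{frozen} and~\ref{rbf} are proved in Appendix~\ref{app:limits}.

\section{Related Work}

\textbf{Theory of dataset distillation:} \citet{izzo} and \citet{maalouf} bound the sizes of distilled sets for linear and kernel models. \citet{chen} show that one point per class suffices for exact recovery in linear ridge regression and in KRR with surjective feature maps. Theirs is the closest result on the size of the output, and it motivates our class of kernels. Theorem~\ref{main} shows that, for regular kernels, plain \KIP{} finds exact datasets of the minimal size and optimal ones below it. \citet{kinoshita} analyze one-step gradient and performance matching for two-layer networks on multi-index tasks, which is a different algorithm and setting.

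\textbf{Matrix factorization:} The value $L^*$ is that of reduced-rank regression. The landscape of matrix factorization goes back to \citet{baldi}; see also \citet{valavi}. \citet{bah} and \citet{josz} prove convergence from almost every initialization, using balancedness to bound trajectories. \citet{josz} also shows in general how bounded flows of definable functions lead to convergent gradient descent. Local gradient exponents for factorization are computed by \citet{ouyang}. Lemmas~\ref{saddle} and~\ref{local} below belong to this body of work, and we prove them only for completeness.

\textbf{Gradient trajectories:} Bounding length through a gradient inequality is due to \L ojasiewicz and to \citet{kurdyka}. Comparison with a curve on which the gradient is smallest is the method of \citet{dacunto}. The weight $1+\|Z\|$ comes from the study of critical values at infinity \citep{kos}, and \citet{grandjean} studies semialgebraic trajectories that escape. The new ingredient here is the estimate for the \KIP{} loss in Lemmas~\ref{trace} and~\ref{angle}. Saddle avoidance follows \citet{lee}. The example in Theorem~\ref{rbf} uses the idea of duplicating a hidden unit from \citet{fukumizu}.

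\section{Conclusion}

For regular kernels and learned labels, \KIP{} always converges, and almost always to the best dataset of the chosen size. Freezing the labels can destroy convergence, and the RBF kernel can destroy optimality. Our analysis is full-batch, and the constants $\kappa$ and $\eta_0$ are not explicit, so it gives no polynomial bound on running time. We also leave open the frozen-label dynamics from large initializations outside the cases of Theorem~\ref{frozen}.

\appendix

\section{Standard Facts}

Besides the Eckart--Young theorem, we use the following results.

\textbf{(F1) Semialgebraic functions} \citep{bcr,dries}. Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $R$ that tends to $0$ as $R\to\infty$ is $O(R^{-c})$ for some $c>0$. For a semialgebraic family of real functions of one variable, there is an integer $k$ such that the domain of each member splits into at most $k$ points and open intervals, with the member $C^1$ and monotone on each interval.

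\textbf{(F2) Center-stable manifolds} \citep[Theorem III.7]{shub}. Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than $1$. Then the fixed point has an open neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

\textbf{(F3) Analytic gradient flows.} A gradient flow trajectory of a real analytic function, defined for all $t\ge0$, either converges to a critical point or tends to infinity in norm \citep{ama}. Every local minimizer of such a function is Lyapunov stable for the flow \citep{ak}.

\section{Convergence of Every Trajectory}\label{app:length}

We may assume $q\ge1$, since otherwise $L$ is constant. Write $Z=(X,Y)$. The function $f$ in (\ref{features}) is smooth and rational, hence semialgebraic, whatever $\varphi$ is.

We have $Y=Xw+\lambda A$ and $(X^TX+\lambda I)w=X^TY$. Differentiating the second identity gives
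\[
(X^TX+\lambda I)\,dw=\lambda\,dX^TA+X^T(dY-dX\,w).
\]
Set
\[
G=\Psi^T(\Psi w-y_t),\qquad P=(X^TX+\lambda I)^{-1}G,\qquad Q=XP,\qquad T=QA^T.
\]
Since $df=\langle G,dw\rangle$, we obtain
\begin{equation}
\nabla_Xf=\lambda AP^T-Qw^T,\qquad\nabla_Yf=Q,\qquad\langle Z,\nabla f\rangle=2\lambda\tr T. \label{grad}
\end{equation}
The first lemma, in which the matrices are arbitrary, will control this trace.

\begin{lemma}\label{trace}
For every $\tau>0$ there is $c_\tau$ such that the following holds. Let $X_1\in\R^{n\times q}$, $X_2\in\R^{n\times(p-q)}$ and $H\in\R^{q\times n}$, and put $\Delta=\lambda(\lambda I+X_2X_2^T)^{-1}$ and $T=\Delta X_1H$. Then
\[
|\tr T|\le(\tau\|X_1\|+c_\tau)\big(\|H\|+\|TX_1\|+\|(T+T^T)X_2\|\big).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of triples violating the inequality with $c_\tau=1,2,\dots$. Rescale $H$ so that the last factor equals $1$. Since $0\prec\Delta\preceq I$, we have $|\tr T|\le\|X_1\|$, so $\|X_1\|\to\infty$. Along a subsequence,
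\[
\Delta\to\bar\Delta,\qquad X_1H/\|X_1\|\to\bar M,\qquad T/\|X_1\|\to\bar T=\bar\Delta\bar M,
\]
and $|\tr\bar T|\ge\tau$. From $\|TX_1H\|\le1$ we get $\bar T\bar M=0$.

Next, $I-\Delta=X_2\cdot X_2^T(\lambda I+X_2X_2^T)^{-1}$, and the second factor has spectral norm at most $1/(2\sqrt\lambda)$. So $(T+T^T)(I-\Delta)$ is bounded, and $S=\bar T+\bar T^T$ satisfies $S=S\bar\Delta$.

Both $S$ and $\bar T^T=\bar M^T\bar\Delta$ vanish on $\ker\bar\Delta$, and hence so does $\bar T$. Thus $S$ and $\bar T$ are unchanged by right multiplication with the projection $\bar\Delta^+\bar\Delta=\bar\Delta\bar\Delta^+$. It follows that
\[
(\bar\Delta^+\bar T)^2=\bar\Delta^+\bar T\bar\Delta^+\bar\Delta\bar M=\bar\Delta^+\bar T\bar M=0.
\]
A nilpotent matrix has trace zero, so
\[
0=2\tr(\bar\Delta^+\bar T)=\tr(S\bar\Delta^+)=\tr(S\bar\Delta\bar\Delta^+)=\tr S=2\tr\bar T.
\]
This contradicts $|\tr\bar T|\ge\tau$.
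\end{proof}

Fix a loss level $h$. For $R>0$ define
\[
\omega(R)=\sup\Big\{\frac{|\langle Z,\nabla f(Z)\rangle|}{\|Z\|\,\|\nabla f(Z)\|}:\ \|Z\|=R,\ f(Z)\le h,\ \nabla f(Z)\ne0\Big\},
\]
with $\sup\emptyset=0$.

\begin{lemma}\label{angle}
The integral $J=\int_0^\infty\omega(R)(1+R)^{-1}\,dR$ is finite.
\end{lemma}

\begin{proof}
Split $\R^p$ orthogonally into the row space and the kernel of $\Psi$. Write $X=(X_1,X_2)$ accordingly, and split the rows of $w,P,G$ in the same way. Then $w_1=X_1^TA$ is bounded on $\{f\le h\}$, and $G_2=0$.

The equation $G_2=0$ reads $\lambda P_2=-X_2^TQ$. Substituting it into $Q=X_1P_1+X_2P_2$ gives $Q=\Delta X_1P_1$. So $T=QA^T$ has the form in Lemma~\ref{trace}, with $H=P_1A^T$. By (\ref{grad}),
\begin{equation}
TX_1=Qw_1^T,\qquad\lambda H^T=\nabla_{X_1}f+Qw_1^T,\qquad(T+T^T)X_2=-\nabla_{X_2}f. \label{blocks}
\end{equation}
As $Q=\nabla_Yf$, the last factor in Lemma~\ref{trace} is at most $c\|\nabla f\|$ on $\{f\le h\}$, with $c$ independent of $\tau$. Hence
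\[
\omega(R)\le2\lambda c\,(\tau+c_\tau/R)\qquad\text{for every }\tau>0,
\]
and $\omega(R)\to0$. The function $\omega$ is semialgebraic and at most $1$. By (F1) it decays like a power of $R$, so $J<\infty$.
\end{proof}

\begin{lemma}\label{weighted}
Let $m(s)=\inf\{(1+\|Z\|)\|\nabla f(Z)\|:f(Z)=s\}$, with $\inf\emptyset=\infty$. Then
\[
I_h:=\int_0^h\frac{ds}{m(s)}<\infty .
\]
\end{lemma}

\begin{proof}
For real $j\ge1$, let $m_j(s)$ be the same infimum restricted to $\|Z\|\le j$. When it is finite it is attained. By (F1) we can choose a minimizer $z_j(s)$, for $s\le h$, semialgebraically in $(j,s)$. It is nonzero except possibly at $s=f(0)$. Write $z_j=Ru$ with $R>0$ and $\|u\|=1$.

By (F1) there is $k$, independent of $j$, such that the domain of $z_j$ consists of finitely many points and at most $k$ open intervals, on each of which $R$ and all coordinates of $u$ are $C^1$ and monotone. On such an interval, differentiating $f(z_j(s))=s$ gives
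\[
1=R'\langle\nabla f,u\rangle+R\langle\nabla f,u'\rangle\le\|\nabla f\|\big(\omega(R)|R'|+R\|u'\|\big).
\]
Therefore
\[
\frac1{m_j(s)}\le\frac{\omega(R)|R'|}{1+R}+\|u'\|.
\]
By monotonicity, the first term integrates to at most $J$ and the second to at most $2n(p+C)$. Thus $\int_0^hds/m_j\le k\,(J+2n(p+C))$. Since $1/m_j$ increases to $1/m$, the monotone convergence theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, Part 1]
Regularity gives $\|\nabla L(\theta)\|\ge\min(a,1)\|\nabla f(Z)\|$ and $\|X\|\le\sqrt n\|\varphi(0)\|+b\|X_s\|$. Hence, for some $c_0>0$,
\[
(1+\|\theta\|)\|\nabla L(\theta)\|\ge c_0\,m(L(\theta)).
\]
Consider any piecewise $C^1$ curve starting at $\theta_0$, with $L(\theta_0)\le h$ and
\begin{equation}
\|\dot\theta+\nabla L(\theta)\|\le\tfrac12\|\dot\theta\|. \label{descent}
\end{equation}
Then $\frac12\|\dot\theta\|\le\|\nabla L\|\le\frac32\|\dot\theta\|$, and
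\begin{equation}
-\dot L\ge\tfrac12\|\dot\theta\|^2\ge\tfrac13\|\dot\theta\|\,\|\nabla L\|\ge\tfrac29\|\nabla L\|^2. \label{decrease}
\end{equation}
Let $\ell(t)$ be the length up to time $t$. Wherever $\dot\theta\ne0$,
\[
\frac{\dot\ell}{1+\|\theta_0\|+\ell}\le\frac{\|\dot\theta\|}{1+\|\theta\|}\le\frac3{c_0}\cdot\frac{-\dot L}{m(L)}.
\]
Since $L$ is nonincreasing, integration and Lemma~\ref{weighted} give
\begin{equation}
\ell(t)\le\kappa(1+\|\theta_0\|),\qquad\kappa=e^{3I_h/c_0}-1. \label{length}
\end{equation}
Gradient flow satisfies (\ref{descent}), so it exists for all time and obeys (\ref{length}).

For gradient descent, take $h=\max_{\|\theta\|\le\rho}L$ and $R_0=\rho+\kappa(1+\rho)$. Let $\beta>0$ bound both $\|\nabla L\|$ and $\|\nabla^2L\|_2$ on the ball of radius $R_0+1$, and put $\eta_0=1/(2\beta)$. Interpolate the iterates by $\theta(k\eta+s)=\theta_k-s\nabla L(\theta_k)$ for $0\le s\le\eta$. If $\|\theta_k\|\le R_0$, this segment stays in the larger ball, and along it
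\[
\|\nabla L(\theta)-\nabla L(\theta_k)\|\le\beta\eta\|\nabla L(\theta_k)\|\le\tfrac12\|\dot\theta\|.
\]
This is (\ref{descent}). By induction, (\ref{length}) holds up to time $(k+1)\eta$, and so $\|\theta_{k+1}\|\le R_0$. The whole curve therefore satisfies (\ref{descent}), and (\ref{length}) applies with any $h\ge L(\theta_0)$.

In both cases the curve has finite length, so it converges. Its limit is critical because $\int_0^\infty\|\nabla L\|\,dt\le\frac32\ell(\infty)<\infty$.
\end{proof}

\section{Optimality and Rates}\label{app:opt}

Let the columns of $V\in\R^{n_t\times q}$ be an orthonormal basis of the column space of $\Psi$. Put $U=V^T\Psi X^T\in\R^{q\times n}$ and $B=V^Ty_t$. Then
\[
L(\theta)=L_{\rm ls}+g(U,A),\qquad g(U,A)=\tfrac12\|UA-B\|^2 .
\]
The map $(X,Y)\mapsto(X,A)$ is a diffeomorphism, $X\mapsto U$ is linear and onto, and $\varphi$ is a surjective submersion. So $\pi:\theta\mapsto(U,A)$ is a surjective $C^2$ submersion. Since $VB=\Psi w_0$, the nonzero singular values of $B$ are $\sigma_1,\dots,\sigma_r$. The Eckart--Young theorem now gives $\min L=L^*$. Below, $W=UA$ and $E=W-B$, so that $\nabla g=(EA^T,U^TE)$.

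\begin{lemma}\label{saddle}
At a critical point of $g$ that is not a global minimizer, the Hessian has a negative eigenvalue.
\end{lemma}

\begin{proof}
Criticality gives $W^TE=0$ and $EW^T=0$. So the nonzero singular values of $B$ are those of $W$ together with those of $E$. Let $e=\|E\|_2$, and let $\mu$ be the $n$th singular value of $W$, taken to be $0$ if $\rank W<n$. If $\mu\ge e$, then $W$ is optimal by Eckart--Young. Hence $\mu<e$.

Choose unit vectors with $Ev=-eu$ and $E^Tu=-ev$. Then $U^Tu=0$ and $Av=0$. For $\xi,\zeta\in\R^n$, the second derivative of $g$ in the direction $(u\xi^T,\zeta v^T)$ is
\[
\|A^T\xi\|^2+\|U\zeta\|^2-2e\,\xi\cdot\zeta .
\]
If $U\zeta=0$ for some $\zeta\ne0$, this is negative when $\xi$ is a small positive multiple of $\zeta$. The case $\ker A^T\ne0$ is symmetric. Otherwise $\rank W=n$ and $\mu>0$. Let $u',v'$ be unit singular vectors with $Wv'=\mu u'$ and $W^Tu'=\mu v'$. Taking $\xi=U^Tu'$ and $\zeta=Av'$ gives the value $2\mu^2-2e\mu<0$.
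\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, Part 2]
Since $\pi$ is a submersion, it sends critical points of $L$ to critical points of $g$, and there $\nabla^2L=D\pi^T\,\nabla^2g\,D\pi$. So every nonoptimal critical point of $L$ is a strict saddle, meaning that the Hessian has a negative eigenvalue.

Let $\mathsf F$ be the time-one map of the flow, or the gradient step on the open ball of radius $R_0+1$. It is a $C^1$ local diffeomorphism; in the second case this follows from $\eta\beta\le\frac12$. At a strict saddle its derivative is $\exp(-\nabla^2L)$ or $I-\eta\nabla^2L$, which has an eigenvalue greater than $1$.

Countably many of the neighborhoods from (F2) cover the strict saddles. An orbit that converges to a strict saddle eventually stays in one of them, and so enters one of countably many null sets. Preimages of null sets under local diffeomorphisms are null. By Part 1, almost every trajectory therefore converges to a global minimizer.

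Finally, for any support set, the average of $\frac12\|\tilde F-F\|^2$ over $X_t$ is
\[
\frac1{2n_t}\|\Psi(w-w_0)\|^2=\frac{L-L_{\rm ls}}{n_t}.
\]
This gives the value of $\eps$ and its optimality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{span}]
By (\ref{blocks}), the subspace $X_2=0$ is invariant under both dynamics. On it they coincide with \KIP{} for the linear kernel on $\mathcal S$, where $w_0$ is the unique least squares solution. Apply Part 2 there.
\end{proof}

\begin{lemma}\label{local}
Put $\delta=\|\nabla g\|$. Near any global minimizer, $g-\min g=O(\delta^{4/3})$. If $n\le r$ or $r=\min(q,C)$, then $g-\min g=O(\delta^2)$.
\end{lemma}

\begin{proof}
First let $n\le r$. At the minimizer $W$ has rank $n$. So nearby, $U^+$ is bounded and the projection $\Pi=UU^+$ is continuous. From $U^TE=O(\delta)$ we get $W-\Pi B=O(\delta)$. Multiplying $EW^T=O(\delta)$ on the left by $I-\Pi$ then gives $(I-\Pi)BB^T\Pi=O(\delta)$. Thus $\Pi$ commutes with $BB^T$ up to $O(\delta)$.

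Write $\Pi$ in blocks along the eigenspaces of $BB^T$, whose distinct eigenvalues we call $\mu_i$. The off-diagonal blocks are $O(\delta)$, so $\Pi^2=\Pi$ gives $\Pi_{ii}-\Pi_{ii}^2=O(\delta^2)$. Hence $\tr\Pi_{ii}$ is within $O(\delta^2)$ of an integer. By continuity, that integer is its value at the minimizer. The claim follows from
\[
2g=\|W-\Pi B\|^2+\|B\|^2-\sum_i\mu_i\tr\Pi_{ii}.
\]

Now let $n>r$, so that $\min g=0$ and $E$ is small. Put $\nu=\delta+\|E\|^2$. Since $B=W-E$, both $B^TE$ and $EB^T$ are $O(\nu)$. Therefore
\[
E=E'+O(\nu),\qquad E'=(I-BB^+)E(I-B^+B).
\]
If $E'=0$, as is always the case when $r=\min(q,C)$, this gives $\|E\|=O(\delta)$.

Otherwise let $e=\|E'\|_2$, with unit singular vectors $u,v$. They satisfy $B^Tu=0$ and $Bv=0$, so $e=u^TWv=(U^Tu)\cdot(Av)$. Also $eU^Tu=U^TE'v=O(\nu)$ and $eAv=AE'^Tu=O(\nu)$. Hence $e^3=O(\nu^2)$, and $\|E\|=O(\delta^{2/3}+\|E\|^{4/3})$. Absorbing the last term gives $\|E\|=O(\delta^{2/3})$.
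\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, Part 3]
Near the limit, $\|\nabla g(\pi(\theta))\|=O(\|\nabla L(\theta)\|)$ because $\pi$ is a submersion. By (\ref{decrease}) and Lemma~\ref{local}, for large $t$ we have $\dot L\le-c(L-L^*)^{3/2}$. In the two stated cases we have $\dot L\le-c(L-L^*)$. Integrating gives the rates.
\end{proof}

\section{Proofs of Theorems~\ref{frozen} and~\ref{rbf}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{frozen}]
The flow exists for all time because $\int\|\dot X\|^2dt\le L(X_0,Y)$. Put $N=XX^T-\lambda I$. By (\ref{grad}), $\dot XX^T=-\lambda T^T+TXX^T$, so
\[
\dot N=TN+NT^T .
\]
Thus $N(t)=\Omega(t)N(0)\Omega(t)^T$, where the invertible matrix $\Omega$ solves $\dot\Omega=T\Omega$ with $\Omega(0)=I$. The conditions $N\prec0$ and $N\succ0$ are therefore preserved. In either case, the singular values of a finite limit are all at most $\sqrt\lambda$ or all at least $\sqrt\lambda$.

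We claim that a critical point with this property is a global minimizer or a strict saddle. The loss is a convex function of $\Phi=X^T(XX^T+\lambda I)^{-1}$, with gradient $\Gamma=GY^T$. The map $X\mapsto\Phi^T$ applies $\phi(\mu)=\mu/(\mu^2+\lambda)$ to each singular value. So $\Phi$ ranges over exactly the ball $\|\Phi\|_2\le\phi(\sqrt\lambda)=1/(2\sqrt\lambda)$. From (\ref{grad}),
\[
\nabla_Xf=(XX^T+\lambda I)^{-1}(\lambda\Gamma^T-X\Gamma X)(X^TX+\lambda I)^{-1}.
\]
At a critical point $\lambda\Gamma^T=X\Gamma X$, and hence $\lambda^2\Gamma=X^TX\,\Gamma\,XX^T$. In singular bases of $X$, an entry of $\Gamma$ can therefore be nonzero only if the two associated singular values have product $\lambda$. Under our assumption both must equal $\sqrt\lambda$. On that block, $\lambda\Gamma^T=X\Gamma X$ says that $\Gamma$ is symmetric. We can thus write
\[
\Gamma=\sum_i\gamma_iv_iu_i^T,\qquad Xv_i=\sqrt\lambda\,u_i,\qquad X^Tu_i=\sqrt\lambda\,v_i,
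\]
with orthonormal families $(u_i)$ and $(v_i)$. If all $\gamma_i\le0$, then every $\Phi'$ in the ball satisfies
\[
\langle\Gamma,\Phi'-\Phi\rangle=\sum_i\gamma_i\big(v_i^T\Phi'u_i-\phi(\sqrt\lambda)\big)\ge0,
\]
and $X$ is a global minimizer by convexity. If some $\gamma_i>0$, then since $\phi'(\sqrt\lambda)=0$, the second derivative of the loss in the direction $u_iv_i^T$ is $\gamma_i\phi''(\sqrt\lambda)<0$. This proves the claim. As in Appendix~\ref{app:opt}, only a null set of initializations converges to strict saddles.

In Part 1 the trajectory is bounded, so it converges by (F3). By the claim, the limit is a global minimizer for almost every $X_0$. A matrix $w$ equals $\Phi Y$ for some $\Phi$ in the ball if and only if $4\lambda w^Tw\preceq Y^TY$; for sufficiency take $\Phi=wY^+$. Every least squares solution satisfies $w^Tw\succeq w_0^Tw_0$, so one is attainable exactly when (\ref{threshold}) holds.

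In Part 2, a finite limit has $XX^T\succeq\lambda I$. Its coefficients $\tilde w=X^T(XX^T+\lambda I)^{-1}Y$ then have rank $C$. If $d=C$, the sign of $\det X$ is constant along the flow, so $\det\tilde w$ has the sign of $\det X_0\det Y$. Under (a) or (b) it follows that $\tilde w\ne w_0$. If (\ref{threshold}) holds, the unique least squares solution $w_0$ is attainable. A finite limit is then nonoptimal, hence a strict saddle. So almost every trajectory has no finite limit, and it tends to infinity by (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rbf}]
Fix a unit vector $v$ and take the target inputs $v,0,-v$. Let $k(x)=(K(v,x),K(0,x),K(-v,x))$ and $z=(e^\gamma,-2,e^\gamma)$, and set $y_t=k(0)-z$. Then
\[
\chi(x):=z\cdot k(x)=2e^{-\gamma\|x\|^2}\big(\cosh(2\gamma\,v\cdot x)-1\big)\ge0,\qquad\chi(0)=0 .
\]
Use the support points $x_i$ and the vector $\alpha=(K_{X_sX_s}+\lambda I)^{-1}y_s$ as global analytic coordinates. In them,
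\[
L=\tfrac12\Big\|\sum_i\alpha_ik(x_i)-y_t\Big\|^2=\tfrac12\|z\|^2+\tfrac12\Big\|\sum_i\alpha_ik(x_i)-k(0)\Big\|^2+\sum_i\alpha_i\chi(x_i).
\]
The vectors $k(v),k(0),k(-v)$ form a basis of $\R^3$, because the RBF kernel is strictly positive definite. Hence $\min L=0$ for $n\ge3$.

On the open set where all $\alpha_i>0$, we have $L\ge\frac12\|z\|^2=2+e^{2\gamma}$. Equality holds at $x_i=0$, $\alpha_i=1/n$, so this point is a local minimizer. By (F3), all trajectories that start close enough to it remain in that open set.
\end{proof}

\end{document}
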